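# Beyond 1 − 1/e: The Finite-Length Ratio of Multi-Draft Sequence-Level Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-draft speculative decoding samples $K$ independent drafts of length $L$ and accepts a prefix of one of them while preserving the target distribution. Under an assumption on the two models, MDSeq attains a fraction $c=1-(1-1/K)^K$ of the optimal expected acceptance length. We show that this factor can be beaten at every finite $L$, with no assumption and no additional model evaluations. At $K=L=5$ the guarantee rises from $0.672$ to $0.772$, and no verifier with the same information can guarantee $0.830$. We also determine the best possible factor asymptotically. Uniformly in $K\ge2$, it equals
$$c+(1-c)\sqrt{2c/L}+O(L^{-3/4}).$$
The sharp coefficient is attained with a new exchange rule. It is provably out of reach for any verifier, such as MDSeq, whose probability of accepting a prefix depends on the target only along that prefix.

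## 1 Introduction

Speculative decoding lets a small model propose tokens that a large model checks in one parallel call (Leviathan et al., 2023; Chen et al., 2023). More tokens survive when there are several drafts (Sun et al., 2023), and when whole prefixes are verified jointly (Sun et al., 2024).

MDSeq (Anonymous, 2027) combines these ideas. Its main theorem gives the factor $c=1-(1-1/K)^K$ against an upper bound on the optimum. That factor is tight for the upper bound in question. The bound is generally unattainable, however, so this does not settle how close a verifier can come to the optimum itself.

The obstacle is information. An optimal verifier may consult target probabilities of sequences that were never drafted (Thomas et al., 2026), while a practical one sees only the drafted paths. We determine the cost of this restriction as a function of the draft length. Our contributions are:

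- **An upper bound at each length.** We bound the approximation ratio of all verifiers that use only on-path information (Theorem 1).
- **A better guarantee at each length.** The verifier RACE keeps the MDSeq bound without its assumption. Against the optimum, it has an explicit ratio strictly above $c$ (Theorem 3).
- **The sharp asymptotic ratio.** Mixing RACE with a second verifier, EXCHANGE, matches the upper bound, including the coefficient of $L^{-1/2}$ (Theorem 4).

## 2 Preliminary

### 2.1 Notation

Fix $K,L\ge2$ and a finite vocabulary $\mathcal V$, and suppress the context. For a word $x$, let $p(x)$ and $q(x)$ be the probabilities that the draft and target models begin with $x$. We write $x^i$ for the prefix of length $i$, and $x\preceq x'$ when $x$ is a prefix of $x'$. An *antichain* is a set of nonempty words of length at most $L$, none a prefix of another. A function of words is extended to sets by summation.

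Define
$$g(z)=1-(1-z)_+^K,\qquad c=g(1/K),\qquad d=(1-1/K)^{K-1},\qquad \lambda=\frac{c-d}{1-c}.$$
The function $g$ is concave and nondecreasing on $[0,\infty)$, and $g^{-1}$ denotes its inverse on $[0,1]$. Also define
$$m(x)=\min\{q(x),Kp(x)\},\qquad u=\sum_{y\in\mathcal V}m(y)\le1.$$
Then $\sum_y m(xy)\le m(x)$. If $u=0$, no token can be accepted, so we assume $u>0$.

### 2.2 Completing an accepted prefix

We use the distribution modification of Sun et al. (2024) and MDSeq in the following form.

**Lemma 1 (Completion).** *Let $\Lambda$ be a random word of length at most $L$ with $b(x):=P(x\preceq\Lambda)\le q(x)$ for all $x$. Extend it as follows. At a word $x$ of length below $L$, append $y$ with probability proportional to $q(xy)-b(xy)$. At length $L$, append a token from $q(\cdot\mid x)$. The result has law $q$.*

We call this *completion with $b$*. The proof is in Appendix C.

## 3 Problem Formulation

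**Definition 1 (Valid verifier).** A verifier receives i.i.d. drafts $X_1,\dots,X_K\sim p$ of length $L$. It accepts a prefix $\Lambda$ of one draft, of length $\tau$, and extends it to length $L+1$. It is *valid* if the output has law $q$ for all $p,q$. Its *profile* is $a(x)=P(x\preceq\Lambda)$.

Thus $\mathbb E[\tau]=\sum_{1\le|x|\le L}a(x)$. Let $\mathrm{OPT}$ be the largest value of $\mathbb E[\tau]$ for a valid verifier that knows $p$ and $q$ entirely. An accepted word must have been drafted, so the profile $a^*$ of any valid verifier satisfies
$$a^*(x)\le m(x),\qquad a^*(H)\le g(p(H))\quad\text{for every antichain }H.\tag{1}$$

Theorem 3 of MDSeq states that, under its Assumption 1 on depth-wise acceptance rates,
$$\mathbb E[\tau]\ge c\,U,\qquad\text{where}\quad U=\sum_{1\le|x|\le L}\min\{g(p(x)),q(x)\}\ge\mathrm{OPT}.\tag{2}$$

**Definition 2 (On-path verifier).** An *on-path* verifier may use $p$ freely. To choose $\Lambda$, it uses $q(\cdot\mid x)$ only for prefixes $x$ of the drafts. It writes the remaining tokens from left to right, and for each it may also use $q(\cdot\mid x)$ for prefixes $x$ of the output so far. The best ratio of such verifiers is
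$$R_{K,L}=\sup_{\text{valid on-path verifiers}}\ \inf_{\mathcal V,p,q:\ \mathrm{OPT}>0}\frac{\mathbb E[\tau]}{\mathrm{OPT}}.$$

This is the information that MDSeq uses. For $L=1$ it is no restriction, which is why we take $L\ge2$.

Call a verifier *prefix-determined* if $a(x)$ depends on $q$ only through $q(\cdot\mid x^j)$ for $j<|x|$. MDSeq and SpecTr have this property.

**Theorem 1 (Upper bound on the ratio).**

*(a) For $\alpha\in(0,1)$ and $h=g(g^{-1}(\alpha)/\alpha)$,*
$$R_{K,L}\le\frac{h\,(1+(L-1)\alpha)}{h+(L-1)\alpha}.\tag{3}$$
*In particular, for $L\ge7$,*
$$R_{K,L}\le c+(1-c)\sqrt{\frac{2c}{L-1}}+\frac{c}{L-1}.$$

*(b) For each $K$ there is $A'<(1-c)\sqrt{2c}$ such that valid prefix-determined verifiers have worst-case ratio at most $c+(A'+o(1))/\sqrt L$ as $L\to\infty$.*

The proof is in Appendix B.

## 4 Methodology

### 4.1 The verifiers RACE and EXCHANGE

MDSeq tests all drafts with one scaling factor, fixed in advance. RACE lets the competing drafts set the factor, so that a draft facing little competition is tested leniently.

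For $s\in[0,1]$, let $M_\emptyset(s)=s$, and for nonempty $x$ let
$$M_x(s)=\min\{p(x),\,s\,m(x)/u\}.$$
Put $N_x(s)=\sum_yM_{xy}(s)$ for $|x|<L$, and $N_x=0$ for $|x|=L$.

> **Algorithm 1: Clocks of a draft $X$**
>
> Set $C_{L+1}=\infty$. For $i=L,\dots,0$, with $x=X^i$:
> 1. If $C_{i+1}<\infty$, set $Z=N_x(C_{i+1})$. Otherwise draw $Z$ uniformly from $(N_x(1),p(x))$.
> 2. Set $C_i=\inf\{s\in[0,1]:M_x(s)\ge Z\}$, with $\inf\emptyset=\infty$.

> **Algorithm 2: RACE**
>
> 1. Compute clocks $C^k_i$ for the drafts independently, and let $J=\arg\min_kC_0^k$.
> 2. Set $V=\min\{g^{-1}(u),\ \min_{k\ne J}C_0^k\}$.
> 3. Accept the longest nonempty prefix $X_J^i$ with $C_i^J\le V$, or the empty word if there is none.
> 4. Complete with the function $a_{\rm R}$ in Eq. (4) below.

EXCHANGE addresses a different loss. A draft may win the selection and then contribute at most one token, displacing a better draft. We try to produce such short outputs on other occasions, when they displace nothing.

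Let $\sigma=2(1-u)/(K-u)\in[0,1]$. For a token $y$, define
$$D(y)=m(y)-\sum_zm(yz),\qquad B(y)=(1-\sigma)\big(Kp(y)-m(y)\big),\qquad w(y)=\min\{D(y),B(y)\}.$$
Here $D(y)$ measures the mass that stops after $y$, and $B(y)$ measures spare occurrences of $y$. Set
$$w(\emptyset)=1-u,\qquad W=w(\emptyset)+\sum_yw(y)\le1.$$

> **Algorithm 3: EXCHANGE**
>
> 1. Treat the drafts independently. For a draft $X$ with first token $y$, compute its clocks. Let $\ell$ be the largest $i\ge1$ with $C_i\le u/K$, or $0$ if there is none. Assign a type and a label:
>    - If $\ell\ge2$, the draft is *firm* with label $X^\ell$.
>    - If $\ell=1$, its label is $y$. It is *flexible* with probability $w(y)/D(y)$, and otherwise firm.
>    - If $\ell=0$, it is flexible with label $\emptyset$ with probability $\sigma$. Failing that, it is flexible with label $y$ with probability $w(y)/B(y)$, and otherwise *idle*.
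> 2. Select at most one draft, according to the non-idle drafts:
>    - If they consist of one flexible draft, select it with probability $3/4$.
>    - If they consist of one firm and one flexible draft, select the firm one.
>    - If they consist of two flexible drafts, select each with probability $\frac38+\frac1{8(K-1)}$.
>    - Otherwise hold a *lottery*. Firm drafts enter, flexible drafts enter independently with probability $1/2$, and a uniform entrant, if any, is selected.
> 3. If a draft is selected, accept its label and complete with $m$. Otherwise accept nothing and sample from $q$.

Both verifiers take $O(KL|\mathcal V|)$ arithmetic operations. The number $W$ depends on undrafted tokens, but EXCHANGE never computes it.

### 4.2 Theoretical analysis

**Theorem 2 (Validity).** *RACE and EXCHANGE are valid and on-path. On nonempty words their profiles are*
$$a_{\rm R}(x)=m(x)\min\Big\{1,\ \frac1u\,g\Big(\frac{u\,p(x)}{m(x)}\Big)\Big\},\qquad a_{\rm E}(x)=f\,m(x),\tag{4}$$
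*where $f\ge c+W/30$ does not depend on $x$, and $a_{\rm R}(x)=0$ if $m(x)=0$.*

**Theorem 3 (Lower bound at every length).** *For all $p,q$, RACE satisfies the following.*

*(a) $a_{\rm R}\ge c\,m$, and hence $\mathbb E[\tau]\ge c\,U$.*

*(b) If some valid verifier accepts at least $i$ tokens with probability $\alpha$, then*
$$P(\tau\ge i)\ge c\alpha+\tfrac12(1-c)\alpha^2.$$

*(c) $\mathbb E[\tau]\ge\gamma_{K,L}\,\mathrm{OPT}$, where*
$$\gamma_{K,L}=c+(1-c)\,\frac{\sqrt{\lambda^2+L\lambda(2-\lambda)}-\lambda}{L}>c.$$

**Theorem 4 (Sharp asymptotic ratio).** *Uniformly in $K\ge2$,*
$$R_{K,L}=c+(1-c)\sqrt{2c/L}+O(L^{-3/4}).$$
*The lower bound is attained by running EXCHANGE with probability $L^{-1/4}$ and RACE otherwise. This verifier also satisfies $\mathbb E[\tau]\ge c\,U$.*

The proofs are in Appendices C, D and E.

**Remark 1 (Comparison with MDSeq).** The assumption in Eq. (2) can also be removed by running MDSeq with $\rho=K$. The substance of our results is the improvement over $c$.

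Such an improvement must be measured against $\mathrm{OPT}$. Suppose $q$ is uniform on $N$ first tokens, each of draft probability $1/(KN)$, and the models agree afterwards. Then $\mathrm{OPT}\le cL$, while $U\to L$ as $N\to\infty$.

**Remark 2 (Tightness).** The coefficient $\frac12(1-c)$ in Theorem 3(b) is optimal for on-path verifiers, by Eqs. (5) and (6) in Appendix B. Still, RACE is prefix-determined, so by Theorem 1(b) it cannot attain Theorem 4 alone.

## 5 Numerical Values

Table 1 evaluates the bounds. The rows with $K=5$ are configurations used in the MDSeq experiments. We have not run language-model experiments.

**Table 1.** Worst-case ratios against OPT. Lower bounds are rounded down and upper bounds up. Eq. (3) uses $\alpha=0.36$ for $K=2$ and $\alpha=0.35$ for $K=5$.

| $K$ | $L$ | MDSeq guarantee $c$ | RACE guarantee $\gamma_{K,L}$ | Upper bound on $R_{K,L}$ |
|---|---|---|---|---|
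| 2 | 5 | 0.750 | **0.822** | 0.874 |
| 5 | 3 | 0.672 | **0.789** | 0.874 |
| 5 | 5 | 0.672 | **0.772** | 0.830 |
| 5 | 8 | 0.672 | **0.757** | 0.800 |

## 6 Related Work

**Multi-candidate verification.** SpecTr (Sun et al., 2023) introduced the transport formulation and the factor $c$ for one token. Hu et al. (2025) characterize the one-token optimum through the subset constraints in Eq. (1). Chen et al. (2026) find the best one-token verifier that examines candidates sequentially.

**Sequence-level verification.** Sun et al. (2024) treat a single draft. Traversal and UniVer (Weng et al., 2025; 2026) treat trees, and UniVer is optimal within each single-layer subtree. Thomas et al. (2026) give a linear program with antichain constraints for verifiers without distribution modification, and observe that off-path information helps. When $u=1$ and $q(x)\le Kp(x)$, our $a_{\rm R}(x)$ becomes $q(x)g(p(x)/q(x))$. This expression appears in Lin et al. (2026) under a conditional independence requirement, which we do not use. We know of no earlier on-path guarantee above $c$ for general $K$ and $L$.

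**Selection rules.** Ranking by randomized scores underlies Poisson matching (Li & Anantharam, 2021) and uniform race (Shin et al., 2026). Using the first losing score as a threshold is familiar from priority sampling (Duffield et al., 2007). Our clocks make such scores consistent across depths. The lottery in EXCHANGE is the symmetric case of fair contention resolution (Feige & Vondrák, 2006). The new ingredient is its three exceptions, which raise the selection probability while preserving the law of the label for every value of the unknown $W$.

## 7 Conclusion

The factor $1-(1-1/K)^K$ can be beaten at every finite draft length, and the best possible gain is asymptotically $(1-c)\sqrt{2c/L}$. Like the MDSeq theorem, our results concern one iteration and allow distribution modification. The error constant in Theorem 4 is large, so Theorem 3 is the relevant guarantee for short drafts. The exact value of $R_{K,L}$ at a given length remains open.

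## A Elementary Estimates

We use $1-1/e<c\le3/4$, $\ 1/e<d\le1/2$, $\ 1-c=d(1-1/K)$ and $g'(1/K)=Kd$. For $v\in[0,1)$, let
$$\theta(v)=(g^{-1})'(v)=\tfrac1K(1-v)^{-(1-1/K)}\ge\tfrac1K.$$

**Lemma 2.**

*(i) $2/3\le\lambda\le1$. Consequently $1-d=(1+\lambda)(1-c)\le2(1-c)$.*

*(ii) $g(\theta(v))\ge c+(1-c)v$.*

*(iii) For $t\ge1/K$ and $0<u\le1$, we have $g(ut)/u\ge g(t)+(c-d)(1-u)$.*

*Proof.* (i) With $n=K-1$,
$$\lambda=(1+1/n)^{n+1}-2-1/n=\sum_{j\ge2}\binom{n+1}{j}n^{-j}.$$
The terms $j=2,3$ sum to $\frac23+\frac1{2n}-\frac1{6n^2}\ge\frac23$. For $n=1$ we have $\lambda=1$. For $n\ge2$, the term $j=2$ is at most $3/4$ and each later term is at most $1/j!$. Thus $\lambda\le\frac34+e-\frac52<1$.

(ii) Put $z=(1-v)^{1/K}$. The AM–GM inequality gives $(K-1)z+z^{-(K-1)}\ge K$, that is, $1-\theta(v)\le(1-1/K)z$. Take positive parts and $K$th powers.

(iii) Since $g'$ is convex, $g(ut)/u=t\int_0^1g'(uts)\,ds$ is convex in $u$. Its tangent at $u=1$ is $g(t)+(1-u)(g(t)-tg'(t))$. By concavity, $g(t)-tg'(t)$ is nondecreasing, and it equals $c-d$ at $t=1/K$. ∎

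## B Proof of Theorem 1

Write $n=L-1$ and $t=g^{-1}(\alpha)/\alpha\in[1/K,1)$. Then $g(t)=h\ge c$ and $g(t\alpha)=\alpha$. By continuity we may take $\alpha$ rational. Choose $N$ so that $\alpha N$ is an integer.

**Part (a).** Let $\mathcal V=\{1,\dots,N,\bot\}$. The drafter starts with each $y\in[N]$ with probability $t/N$, and otherwise with $\bot$. After that it emits only $\bot$.

For $S\subseteq[N]$, the target $q_S$ starts uniformly in $[N]$. After a first token in $S$ it emits only $\bot$. After any other first token it emits only $1$. We consider sets with $|S|=\alpha N$.

A verifier that knows $S$ can accept, in full, a uniform draft among those starting in $S$. If there is none, it accepts the first token of a uniform draft among those starting in $[N]$, if any. Each token of $S$ is accepted with probability $g(t\alpha)/|S|=1/N$. Each other token of $[N]$ is accepted with probability $(h-\alpha)/((1-\alpha)N)\le1/N$. By Lemma 1,
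$$\mathrm{OPT}\ge h+n\alpha.$$

Now fix a valid on-path verifier. Let $F$ be the event that all drafts start with $\bot$, so $P(F)=1-h>0$. On $F$, nothing the verifier sees before its first output token depends on $S$. The conditional law $\nu$ of that token is therefore the same for all $S$. Validity forces $\nu([N])=1$, and hence $\tau=0$ on $F$.

Choose $S$ with $\nu(S)\ge\alpha$. The output starts in $S$ with probability $\alpha$, and $\tau\ge2$ requires that it does so outside $F$. Hence
$$P(\tau\ge1)\le h,\qquad P(\tau\ge2)\le\alpha-(1-h)\nu(S)\le\alpha h.\tag{5}$$
This proves Eq. (3).

For $v\le1/2$, the binomial series gives $K\theta(v)\le1+(1-1/K)v+2v^2$. Now $t$ is the average of $\theta$ on $[0,\alpha]$, and $h\le c+d(Kt-1)$ by concavity. Therefore
$$h\le c+\tfrac12(1-c)\alpha+\tfrac12\alpha^2\qquad(\alpha\le1/2).\tag{6}$$
Since $h\ge c>1/2$, the right side of Eq. (3) satisfies
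$$h+\frac{h(1-h)}{h+n\alpha}\le h+\frac{c(1-c)}{n\alpha}.$$
Taking $\alpha=\sqrt{2c/n}$, which is at most $1/2$ for $L\ge7$, gives the second bound.

**Part (b).** Define
$$s(\mu)=\mu c+1-\mu-c\big(1-\mu+g(\mu/K)\big).$$
Then $s(1)=c(1-c)$, and $s'(1)=(1-c)(\lambda+d-1)>0$ by Lemma 2(i). Fix a rational $\mu<1$ so close to $1$ that $0<s(\mu)<c(1-c)$ and $g(\mu/K)<\mu$. We will let $\alpha\to0$ with $n\alpha\to\infty$, and take $\mu N$ to be an integer.

Keep the targets $q_S$, and split $[N]$ into classes $G,G'$ with $|G|=\mu N$. The drafter now starts with each $y\in G$ with probability $t/N$, and spreads the remaining mass uniformly over $G'$. After $y$, it emits only $\bot$ with probability $t/(Np(y))\le1$, and otherwise emits only $2$. Put $\hat y=y$ for $y\in G$ and $\hat y=y\bot$ for $y\in G'$. Then $p(\hat y)=t/N$.

For a prefix-determined verifier, $b(y)=Na(\hat y)$ is the same for all $S$ containing $y$. For $y\in G$ it is the same for all $S$. Applying Eq. (1) with $S=[N]$ shows that $b$ has average at most $h$.

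Let $b_0\le h$ be the smaller of its two class averages. Choose $S$ of size $\alpha N$ within that class, with average at most $b_0$. Then $a(G)\le h-(1-\mu)b_0$ and $a(G')\le1-\mu$. For $n\alpha\ge1$ this gives
$$\mathbb E[\tau]\le h-(1-\mu)b_0+1-\mu+n\alpha b_0\le\mu h+1-\mu+n\alpha h.$$

To bound the optimum, first consider a rule that accepts at most one token. It chooses uniformly among the drafts starting in $G$. If there are none, it chooses the first draft with probability $(1-\mu)/(1-g(\mu t))$. For small $\alpha$ we have $g(\mu t)\le\mu$, so the rule is well defined and accepts each token with probability at most $1/N$.

Modify the rule as follows. If some drafts have the form $y\bot^n$ with $y\in S$, accept a uniform one of them in full. Otherwise run the rule, but decline tokens of $S$. This loses at most $\alpha$ at depth one, and the profile remains at most $q_S$. By Lemma 1,
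$$\mathrm{OPT}\ge1-\mu+g(\mu t)-\alpha+n\alpha.$$

The ratio is thus at most $h+(s(\mu)+o(1))/(n\alpha)$. Apply Eq. (6) with $\alpha\sim\sqrt{2s(\mu)/((1-c)n)}$. The claim follows with $A'=\sqrt{2(1-c)s(\mu)}$. ∎

## C Proof of Theorem 2

*Proof of Lemma 1.* Suppose the output begins with $x$ with probability $q(x)$, where $|x|<L$. This holds for $x=\emptyset$. The probability that the output begins with $x$ and $|\Lambda|\le|x|$ is
$$q(x)-\sum_yb(xy)=\sum_y\big(q(xy)-b(xy)\big).$$
So the output begins with $xy$ with probability $b(xy)+(q(xy)-b(xy))=q(xy)$. Induction reaches length $L$, and the last token is drawn from the target. ∎

**Lemma 3 (Clocks).** *For $X\sim p$, Algorithm 1 gives $C_0\le\dots\le C_L$ and*
$$P(X^i=x,\ C_i\le s)=M_x(s)\qquad(0\le s\le1).$$
*In particular, $C_0$ is uniform on $[0,1]$.*

*Proof.* We have $N_x\le M_x\le p(x)$. For nonempty $x$ this follows from $\sum_ym(xy)\le m(x)$, and for $x=\emptyset$ from the definition of $u$.

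Use backward induction on $i$. Given $X^i=x$, the distribution function of $C_{i+1}$ on $[0,1]$ is $N_x/p(x)$, which is continuous and vanishes at $0$. By the probability integral transform, $Z$ is conditionally uniform on $(0,p(x))$. Since $C_i\le s$ exactly when $Z\le M_x(s)$, the formula follows.

If $C_{i+1}$ is finite, then $Z=N_x(C_{i+1})\le M_x(C_{i+1})$. Hence $C_i\le C_{i+1}$. ∎

Both verifiers are on-path by inspection. It remains to compute their profiles and check validity.

**RACE.** Let $T=g^{-1}(u)$ and $V_k=\min\{T,\min_{j\ne k}C_0^j\}$. Up to null events, draft $k$ wins and $\tau\ge i\ge1$ exactly when $C_i^k\le V_k$.

The threshold $V_k$ is independent of draft $k$ and its clocks, and $P(V_k>s)=(1-s)^{K-1}$ for $s<T$. For $m(x)>0$, the profile is therefore
$$K\,\mathbb E[M_x(V_1)]=\frac{m(x)}u\int_0^{\min\{T,\,up(x)/m(x)\}}K(1-s)^{K-1}ds=a_{\rm R}(x).$$
It vanishes when $m(x)=0$. As $a_{\rm R}\le m\le q$, Lemma 1 gives validity.

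**EXCHANGE.** By Lemma 3, $P(X^i=x,\ell\ge i)=m(x)/K$ for $i\ge1$. Thus
$$P(X^1=y,\ \ell=1)=\frac{D(y)}K,\qquad P(X^1=y,\ \ell=0)=p(y)-\frac{m(y)}K.$$
For each $|x|\le1$, a draft is therefore flexible with label $x$ with probability $2w(x)/K$. The probabilities of being firm, flexible and idle are
$$\phi=\frac{1-W}K,\qquad\psi=\frac{2W}K,\qquad\iota=1-\frac{1+W}K.$$
For every word $x$, including the empty word, for which $m(\emptyset)=1$,
$$P(\text{firm},\,x\preceq\text{label})+\tfrac12P(\text{flexible},\,x\preceq\text{label})=m(x)/K.\tag{7}$$

Suppose first that the lottery were always used. Each draft enters independently with probability $\phi+\psi/2=1/K$. By symmetry, a given entrant wins with probability $g(1/K)=c$. A firm draft would be selected with probability $c$, and a flexible one with probability $c/2$, whatever their labels.

In the three exceptional cases, the lottery's selection probabilities would be $\frac12$, $(\frac34,\frac14)$ and $(\frac38,\frac38)$. The exceptions therefore increase the selection probability of a firm draft by
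$$\tfrac14(K-1)\psi\,\iota^{K-2},$$
where $\iota^0=1$. They change that of a flexible draft by
$$\Big(\frac\iota4-\frac{(K-1)\phi}4+\frac\psi8\Big)\iota^{K-2}=\tfrac18(K-1)\psi\,\iota^{K-2}.$$
The second change is exactly half the first. The selection probabilities are thus $f$ and $f/2$, where
$$f=c+\frac{K-1}{2K}\,W\iota^{K-2}\ge c+\frac W{4e^2}\ge c+\frac W{30}.$$
Here we used $\iota^{K-2}\ge(1-2/K)^{K-2}\ge e^{-2}$.

By Eq. (7), a label extending $x$ is selected with probability $f\,m(x)$. In particular, a selection occurs with probability $f$. Conditional on a selection, the label has profile $m\le q$, so completion with $m$ has law $q$. Without a selection, the output also has law $q$. ∎

## D Proof of Theorem 3

**Lemma 4 (Antichain comparison).** *Let $a^*$ be the profile of a valid verifier, let $A$ be an antichain, and put $\alpha=a^*(A)$. Then $\alpha\le m(A)\le u$, and*
$$a_{\rm R}(A)\ge c\alpha+(1-c)\Big[\frac{\alpha^2}2+\lambda(1-u)\alpha+\lambda\big(m(A)-\alpha\big)\Big].$$

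*Proof.* The first claim follows from Eq. (1) and $\sum_ym(xy)\le m(x)$.

Let $\Psi_0$ equal $g$ on $[1/K,\infty)$, and equal its tangent $c-d+Kdt$ on $[0,1/K]$. Put
$$\Psi(t)=\min\{1,\ \Psi_0(t)+(c-d)(1-u)\}.$$
This function is concave and nondecreasing, with $\Psi(0)\ge c-d=(1-c)\lambda$.

At a word with $m>0$ we have $p/m\ge1/K$. Lemma 2(iii), concavity and $a^*\le m$ give
$$a_{\rm R}\ge m\,\Psi(p/m)\ge a^*\Psi(p/a^*)+(m-a^*)\Psi(0).\tag{8}$$
If $a^*=0$, the term $a^*\Psi(p/a^*)$ is read as zero and the last step uses monotonicity.

List the words of $A$ with $a^*>0$ in nondecreasing order of $p/a^*$. Let $\pi$ be the step function on $[0,\alpha)$ that takes these values on consecutive intervals of lengths $a^*(x)$. By Eq. (1),
$$\int_0^v\pi\ge g^{-1}(v)=\int_0^v\theta$$
at every breakpoint. Since $g^{-1}$ is convex, the inequality holds for all $v\le\alpha$.

The right derivative $\Psi'(\pi(v))$ is a nonnegative, nonincreasing step function of $v$. Concavity and summation by parts yield
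$$\int_0^\alpha\big(\Psi(\pi)-\Psi(\theta)\big)\ge\int_0^\alpha\Psi'(\pi)\,(\pi-\theta)\ge0.$$
Summing Eq. (8) over $A$ now gives
$$a_{\rm R}(A)\ge\int_0^\alpha\Psi(\theta(v))\,dv+(1-c)\lambda\big(m(A)-\alpha\big).$$
For $v<\alpha\le u$ we have $v+\lambda(1-u)\le1$. Lemma 2(ii) then gives $\Psi(\theta(v))\ge c+(1-c)(v+\lambda(1-u))$. Integrating finishes the proof. ∎

*Proof of Theorem 3.* Since $p/m\ge1/K$, Lemma 2(iii) gives $a_{\rm R}\ge c\,m$. With $g(z)\le Kz$, this proves (a). Part (b) follows from Lemma 4 with $A=\mathcal V^i$.

For (c), write $\gamma_{K,L}=c+(1-c)\eta$. The definition of $\gamma_{K,L}$ gives
$$\lambda-\lambda^2/2=\lambda\eta+L\eta^2/2.\tag{9}$$
Let $\alpha_i=a^*(\mathcal V^i)$ for an optimal verifier, and put $\zeta=\eta-\lambda(1-u)\le\eta$. By Lemma 4,
$$\frac{\mathbb E[\tau]-\gamma_{K,L}\mathrm{OPT}}{1-c}\ge\sum_{i=1}^L\Big[\frac{\alpha_i^2}2-\zeta\alpha_i+\lambda\big(m(\mathcal V^i)-\alpha_i\big)\Big].$$
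If $\zeta\le0$, every term is nonnegative.

Otherwise, each term with $i\ge2$ is at least $-\zeta^2/2$. The first term is at least $\lambda u-(\lambda+\zeta)^2/2$, and $\lambda u=\lambda-\eta+\zeta$. The sum is therefore at least
$$Q(\zeta)=\lambda-\lambda^2/2-\eta+(1-\lambda)\zeta-L\zeta^2/2.$$
By Eq. (9), $Q(\eta)=0$ and $Q(0)=\eta(2\lambda+L\eta-2)/2$. As $L\ge2$ and $2/3\le\lambda\le1$,
$$2\lambda+L\eta\ge\lambda+\sqrt{4\lambda-\lambda^2}>2.$$
So $Q(0)>0$, and the concave function $Q$ is nonnegative on $[0,\eta]$. ∎

## E Proof of Theorem 4

EXCHANGE gains over $c$ when $W$ is large. The next lemma shows that when $W$ is small, RACE gains almost $c(1-c)$ tokens in the first two positions. This matches the constant in the upper bound.

**Lemma 5 (Gain in two positions).** *For the profile $a^*$ of any valid verifier,*
$$\sum_{1\le|x|\le2}\big(a_{\rm R}(x)-c\,a^*(x)\big)\ge c(1-c)-2W.$$

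*Proof.* Let $Y_1=\{y:B(y)\le D(y)\}$ and $Y_2=\mathcal V\setminus Y_1$. Thus $w=B$ on $Y_1$ and $w=D$ on $Y_2$. Let $A_2$ be the set of two-token words starting in $Y_2$. The antichain $A=Y_1\cup A_2$ satisfies
$$q(A)=1,\qquad m(A)=1-w(\emptyset)-w(Y_2).$$
Define two nonnegative functions of words:
$$\Delta=a_{\rm R}-c\,m,\qquad r=\min\{(1-d)q,\ d(Kp-q)_+\}.$$

*Step 1: the competing verifier.* Apply Eq. (1) to $H=\{x\in A:Kd\,p(x)<q(x)\}$, and use $a^*\le q$ on $A\setminus H$. The tangent bound $g(z)\le c-d+Kdz$ and $q(A)=1$ give
$$a^*(A)\le c-d+\sum_{x\in A}\min\{q(x),Kd\,p(x)\}\le c+r(A).\tag{10}$$

*Step 2: the set $Y_1$.* We have $(Kp-q)_+=Kp-m$ and $\sum_y(Kp(y)-m(y))=K-u$. Therefore
$$r(Y_1)\le d\big(B(Y_1)+\sigma(K-u)\big)\le\tfrac12w(Y_1)+w(\emptyset).\tag{11}$$

*Step 3: the inequality $c\,r\le2\Delta$.* Only words with $r>0$ matter. For these, $t=p/q>1/K$, $m=q$, and $\Delta\ge q(g(t)-c)$. It suffices to show that
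$$2\big(g(t)-c\big)\ge c\min\{1-d,\ d(Kt-1)\}.$$
Both sides vanish at $t=1/K$. The right side is linear up to $t_1=1/(Kd)=\theta(c)$ and constant afterwards. By Lemma 2(ii) and (i),
$$2\big(g(t_1)-c\big)\ge2c(1-c)\ge c(1-d).$$
Concavity and monotonicity of $g$ give the inequality for all $t\ge1/K$.

*Step 4: the set $Y_2$.* Every profile satisfies $a(y)\ge\sum_za(yz)$. For RACE this gives
$$\Delta(Y_2)\ge\Delta(A_2)-c\,w(Y_2).\tag{12}$$

Each summand in the lemma is at least $\Delta(x)\ge0$. Keep only the words of $A\cup Y_2$. By Eqs. (10)–(12) and Step 3, their sum is at least
$$\begin{aligned}
c\,m(A)+\Delta(A_2)-c\,a^*(A)+\Delta(Y_2)
&\ge c(1-c)-c\Big(2w(\emptyset)+\tfrac12w(Y_1)+2w(Y_2)\Big)+\big(2\Delta(A_2)-c\,r(A_2)\big)\\
&\ge c(1-c)-2W.\qquad∎
\end{aligned}$$

*Proof of Theorem 4.* The upper bound is Theorem 1(a).

For the lower bound, put $\varepsilon=L^{-1/4}$ and $\kappa=(1-c)\sqrt{2c}<1/2$. The mixture is valid and on-path. Both components have profile at least $c\,m$, so each achieves at least $c\,U\ge c\,\mathrm{OPT}$. We show that the mixture has ratio at least
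$$c+(1-167\varepsilon)\,\kappa/\sqrt L.$$
We may assume $167\varepsilon<1$, since otherwise the ratio $c$ suffices.

*Case $W\ge15\varepsilon$.* By Theorem 2 and Eq. (1), EXCHANGE has ratio at least $c+\varepsilon/2$. The mixture has ratio at least $c+\varepsilon^2/2\ge c+\kappa/\sqrt L$.

*Case $W<15\varepsilon$.* For an optimal verifier, put $Z=\sum_{i\ge3}a^*(\mathcal V^i)$, so that $\mathrm{OPT}\le Z+2$. Lemma 5, Theorem 3(b) and Cauchy–Schwarz give
$$\mathbb E_{\rm RACE}[\tau]-c\,\mathrm{OPT}\ge c(1-c)-30\varepsilon+\frac{(1-c)Z^2}{2L}.$$
Let $\delta=166\varepsilon<1$. Since $c(1-c)\ge3/16$, we have $\delta c(1-c)\ge30\varepsilon+\varepsilon^2$. By AM–GM, the right side above is at least
$$\varepsilon^2+(1-\delta)c(1-c)+\frac{(1-c)Z^2}{2L}\ \ge\ \frac{1+\sqrt{1-\delta}\,\kappa Z}{\sqrt L}\ \ge\ \frac{(1-\delta)\kappa\,(Z+2)}{\sqrt L}.$$
RACE is run with probability $1-\varepsilon$, and $(1-\varepsilon)(1-\delta)\ge1-167\varepsilon$. This proves the claimed ratio, with an error $O(L^{-3/4})$ that does not depend on $K$. ∎
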